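# Robust Principal Component Analysis for Multi-View Models without Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust principal component analysis separates a low-rank matrix from gross errors. The known guarantees for a constant error rate and growing rank require an incoherent principal subspace. We remove this requirement for multi-view data, where each sensor measures a group of variables, fails at random with a small constant probability, and then reports adversarial values. Incoherence is replaced by a dimension inequality. It holds, for example, if there are logarithmically many disjoint sets of sensors that each determine the data point. Under this condition, a sequence of semidefinite programs recovers polynomially many Gaussian data points exactly. This covers subspaces of nearly linear dimension, however coherent, and the logarithm is necessary. If errors cannot anticipate future failures, the number of data points drops to the rank times logarithmic factors. In contrast, the standard convex program can fail once the rank exceeds a constant multiple of the number of sensors.

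## 1 INTRODUCTION

Principal component analysis (PCA) summarizes $n$ data points in $\mathbb R^m$ by a subspace of small dimension $r$. One wrong measurement can move this subspace far from the truth. Robust PCA therefore models the data matrix as $X=L^\star+S^\star\in\mathbb R^{m\times n}$, where $L^\star$ has rank $r$ and $S^\star$ collects the errors. The standard estimator solves

$$\min_{L,S}\ \|L\|_*+\gamma\|S\|_{1,2}\quad\text{subject to}\quad X=L+S,\tag{1}$$

where $\|S\|_{1,2}$ sums the Euclidean norms of the groups of entries that are corrupted together.

Groups of single entries were treated by Chandrasekaran et al. [2011] and Candès et al. [2011]. The latter correct a constant fraction of randomly located errors at nearly linear rank if $L^\star$ is *incoherent*, meaning that its singular vectors are far from the coordinate axes. Whole columns were treated by Xu et al. [2010]. Nussbaum and Giesen [2021] introduced the model that lies between these cases. Each data point consists of $d$ *views*,

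$$\mathbb R^m=\mathbb R^{m_1}\times\dots\times\mathbb R^{m_d},$$

and the group $s_{ij}\in\mathbb R^{m_i}$ is the error of sensor $i$ on data point $j$. They prove exact recovery when incoherence times the largest number of errors in a row or column is small. For square matrices, this keeps the corrupted fraction below $1/\sqrt{rn}$.

Their model leads to a basic question: which sensor networks can be repaired from their own corrupted readings? Incoherence cannot be the answer. Recalibrating a sensor by an invertible linear map changes neither the rank nor the error locations, but it can make the principal subspace almost maximally coherent.

In this work, we give a condition that is invariant under recalibration. We call it *redundancy*, and it involves only dimensions of subspaces. Let $N=mn$. For Gaussian data points and a small constant failure probability, we prove the following.

- Redundancy of order $\log N$ suffices for efficient exact recovery from polynomially many data points, even if the error values are chosen with complete knowledge of the data and the failures (Theorem 1). The order $\log N$ cannot be lowered (Proposition 2).
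- If the error values do not depend on future failures, then $r$ times logarithmic factors many data points suffice. The condition number of the unknown recalibration enters only through its logarithm (Theorem 2).
- With no assumption on the subspace, all but $O(r\log N)$ directions can be recovered on almost all data points (Theorem 3).

Problem (1) does not achieve this, even for incoherent data. If failing sensors add a constant offset, it breaks down for every $\gamma$ at rank of order $d$ (Proposition 1).

The closest earlier result without incoherence is due to Kong et al. [2023]. They consider Gaussian data, single-variable views, and a random fraction $p$ of adversarial entries. They recover an arbitrary subspace if $rp$ is below a constant. Guarantees for arbitrary error locations also need $rp=O(1)$, together with incoherence [Hsu et al., 2011, Chen et al., 2013, Netrapalli et al., 2014]. For constant $p$, all these results allow only constant rank, whereas we reach rank of order $m/\log N$. To our knowledge, this is new even for single-variable views. In return, we need more data points than Kong et al., and our assumption on the row space is stronger than incoherence.

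Several of our tools have earlier sources. The link between dimension inequalities and rescaling comes from Brascamp–Lieb theory [Bennett et al., 2008, Garg et al., 2018], and Hardt and Moitra [2013] used it for corrupted columns. Our cleaning step adapts the spectrally constrained alternating minimization that Chen et al. [2021] developed for regression with a known design. Reducing coherence by down-weighting rows goes back to Cohen et al. [2015]. We reuse data by the shifting and rounding method of Saks and Zhou [1999] and Hoza and Klivans [2018]. Our main new step is to learn the recalibration and the subspace together from corrupted data (Lemmas 3 and 4).

## 2 EXACT RECOVERY

Throughout, $N=mn\ge2$, $\eta=\max_i m_i$, $\varepsilon=1/300$, and $C$ denotes sufficiently large absolute constants. Let $\mathcal U\neq\{0\}$ be the column space of $L^\star$, and let $\pi_i$ be the orthogonal projector onto view $i$. The block-diagonal part of a matrix is $\operatorname{bd}(M)=\sum_i\pi_iM\pi_i$. For $\Theta\succeq0$ we write $\|A\|_\Theta^2=\operatorname{tr}(A^\top\Theta A)$. Proofs that are not given here are in the supplementary material.

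**Redundancy and calibration.** We define the *redundancy* of $\mathcal U$ as

$$\operatorname{red}(\mathcal U)=\min_{\{0\}\ne\mathcal V\subseteq\mathcal U}\ \frac{\sum_{i=1}^d\dim(\pi_i\mathcal V)}{\dim\mathcal V},$$

where $\mathcal V$ ranges over subspaces. Call a set of views *determining* if no non-zero vector of $\mathcal U$ vanishes on all of them. Such a set contributes at least $\dim\mathcal V$ to the numerator. Hence $k$ disjoint determining sets give $\operatorname{red}(\mathcal U)\ge k$. If $\mathcal U$ is in *general position*, meaning that any $r$ coordinates determine its vectors, then grouping the views greedily gives

$$\operatorname{red}(\mathcal U)\ge\lfloor m/(r+\eta)\rfloor.\tag{2}$$

The analytic counterpart is the *view coherence* $\operatorname{vcoh}(\mathcal U)=\|\operatorname{bd}(P_{\mathcal U})\|$, where $P_{\mathcal U}$ is the orthogonal projector onto $\mathcal U$. A *calibration* is a block-diagonal positive definite matrix.

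**Lemma 1.** *(a) Every calibration $G$ satisfies $\operatorname{vcoh}(G^{1/2}\mathcal U)\ge1/\operatorname{red}(\mathcal U)$.*

*(b) For every positive integer $k\le\operatorname{red}(\mathcal U)$, some calibration $G\preceq I$ satisfies $\operatorname{vcoh}(G^{1/2}\mathcal U)\le2/k$. If $\mathcal U$ has an integer basis with entries bounded by $2^b$ in absolute value, then one can also achieve $\log\|G^{-1}\|\le Cm(b+\log 2m)$.*

We call $\kappa\ge2$ *admissible* for $\delta>0$ if there is a calibration $G^\star$ with

$$\kappa^{-1}I\preceq G^\star\preceq I,\qquad \operatorname{vcoh}\big((G^\star)^{1/2}\mathcal U\big)\le\delta/2.\tag{3}$$

Lemma 1 does not reduce our problem to the incoherent case, because $G^\star$ depends on the unknown subspace.

**Batches and failures.** We partition the columns into intervals, called *batches*, and write $A_B$ for the columns of $A$ in $B$. The partition is *$\alpha$-regular* if

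$$\|y_B\|_2\le2\|y_{B'}\|_2\qquad\text{and}\qquad\|y_J\|_2\le\varepsilon\|y_B\|_2\tag{4}$$

for all $y$ in the row space of $L^\star$, all batches $B,B'$, and all $J\subseteq B$ with $|J|\le\alpha|B|$. This condition does not involve $\mathcal U$ or the singular values. Gaussian data with any covariance satisfy it for an absolute constant $\alpha$ (Lemma 7).

Our standing assumptions are as follows.

1. The matrix $L^\star$ is fixed, and a bound $R\ge\|L^\star\|_F$ is given.
2. A number $0<\alpha\le\varepsilon^2$ and an $\alpha$-regular partition are given. Each batch has at least $3\alpha^{-1}\log N$ columns.
3. The failure indicators $\omega_{ij}\in\{0,1\}$ are independent, with $\mathbb P(\omega_{ij}=1)\le\alpha/8$. If $\omega_{ij}=0$, then $s^\star_{ij}=0$.

The algorithm does not know $\omega$. The error values may depend arbitrarily on $L^\star$ and $\omega$. We call them *causal* if column $j$ of $S^\star$ depends only on $L^\star$ and the first $j$ columns of $\omega$. Offsets, sensors that report zero, and sensors that repeat their last reading are all causal.

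**Recovery guarantees.** The algorithm receives the desired number $t\ge1$ of bits of accuracy. In Theorems 1 and 2 it also receives an admissible $\kappa$. We call it *efficient* if it consists of $\operatorname{poly}(N,t,\log\kappa)$ semidefinite programs and matrix computations, each of size polynomial in $N$. As is customary for Problem (1), convex programs are assumed to be solved exactly. Ties are broken by a fixed rule. Put

$$\ell=\lceil 2m^2\log_2(8en)+2\log_2N+1\rceil=O(m^2\log N).$$

**Theorem 1.** *Let $\delta=\varepsilon^2/(5\log N)$. Suppose that there are at least $2\ell$ batches and that*

$$\operatorname{red}(\mathcal U)\ge\lceil4/\delta\rceil.$$

*Then an admissible $\kappa$ exists, and an efficient algorithm has the following property for each $t$. With probability at least $1-1/N$, simultaneously for all error values, it returns $\hat L$ with*

$$\|\hat L-L^\star\|_F\le2^{-t}R.\tag{5}$$

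*If $L^\star$ has integer entries bounded by $2^b$ in absolute value, then $\operatorname{poly}(N,b)$ programs yield $L^\star$ itself.*

The hypotheses involve neither $\kappa$ nor $t$ nor the singular values of $L^\star$. For causal errors, far fewer batches can be enough.

**Theorem 2.** *Let $\delta=\varepsilon^2/(5\log(Nt))$ and let $\kappa$ be admissible. Suppose that the errors are causal and that there are at least $C\log N\log\kappa$ batches. Then an efficient algorithm achieves (5) with probability at least $1-1/N$.*

Without redundancy, some variables can be lost, but only a few.

**Theorem 3.** *Let $\mathcal U$ be arbitrary, and suppose that there are at least $2\ell$ batches. With probability at least $1-1/N$, for all $t$ and all error values, $\operatorname{poly}(N,t)$ programs yield a matrix $\hat L$ and a block-diagonal orthogonal projector $Q$ of rank at least $m-Cr\log N$ such that*

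$$\|Q(\hat L-L^\star)_B\|_F\le2^{-t}R$$

*for all but at most $\ell$ batches $B$.*

**Approximate parity checks.** The algorithm collects linear relations that the clean data nearly satisfy. They are represented by the closed convex cone

$$\mathcal K=\{(\Theta,G):\ G=\operatorname{bd}(G),\ \ 0\preceq\Theta\preceq G,\ \ \operatorname{bd}(\Theta)\succeq(1-\delta)G\}.$$

Here $\Theta$ holds the relations, and $G$ records the precision with which they check each view. For a calibration $G$, membership in $\mathcal K$ means that

$$P=I-G^{-1/2}\Theta G^{-1/2}\tag{6}$$

satisfies $0\preceq P\preceq I$ and $\operatorname{bd}(P)\preceq\delta I$. Taking for $P$ the projector onto $G^{1/2}\mathcal U$ shows that

$$\operatorname{vcoh}(G^{1/2}\mathcal U)\le\delta\quad\Longrightarrow\quad(\Theta,G)\in\mathcal K\ \text{ for some }\Theta\text{ with }\Theta L^\star=0.\tag{7}$$

A *state* is a triple $(\Theta,G,\rho)$ with $(\Theta,G)\in\mathcal K$, $G\succ0$, and $\rho>0$. It is *valid* if $\|L^\star_B\|_\Theta\le\rho$ for all batches $B$. The initial state $(I,I,R)$ is valid. We measure progress by

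$$\Phi=\rho^2\,(\operatorname{tr}G^{-q})^{1/q},\qquad q=1/\log_2\kappa\in(0,1].$$

Column $j$ is *safe* for $(\Theta,G)$ if the projector $\pi=\sum_i\omega_{ij}\pi_i$ onto its failed views satisfies

$$\|\pi P\pi\|\le\varepsilon^2,\qquad\text{equivalently,}\qquad\pi\big(\Theta-(1-\varepsilon^2)G\big)\pi\succeq0.\tag{8}$$

A batch $B$ is safe if all its columns are safe and no view fails more than $\alpha|B|$ times in it.

**Cleaning a batch.** Given a state and a batch $B$, let $\mathcal A$ be the set of weights $a\in[0,1]^{d\times B}$ with

$$\sum_{j\in B}a_{ij}\le\lfloor\alpha|B|\rfloor\ \text{ for all }i,\qquad\sum_ia_{ij}P\pi_iP\preceq\varepsilon^2I\ \text{ for all }j.$$

Set $Y=G^{1/2}X_B$ and $W=0$. One step computes

$$F=Y-PW,\qquad a\in\arg\max_{a\in\mathcal A}\sum_{i,j}a_{ij}\|f_{ij}\|_2^2,\qquad W\leftarrow Y-a\circ F,$$

where $a\circ F$ has groups $a_{ij}f_{ij}$. We perform the least positive number $k$ of steps with $100^k\ge400\|G\|^{1/2}R/\rho$ and return $Z_B=G^{-1/2}W$.

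**Lemma 2.** *If the state is valid and $B$ is safe, then $\|Z_B-L_B^\star\|_G\le4\varepsilon\rho$. In particular, $\|Z_B-L_B^\star\|_F\le\sqrt\Phi$.*

**Improving the state.** Cleaning reveals a batch accurately in the norm of $G$, so we can test new pairs $(\Theta',G')$ only if $G'\preceq G$. The next lemma shows that useful exact relations exist below every calibration, however poor it is.

**Lemma 3.** *For a calibration $G$, let $\mathcal K_G$ be the set of $(\Theta',G')\in\mathcal K$ with $G'\preceq G$ and $\Theta'L^\star=0$.*

*(a) If $\kappa$ is admissible, then some pair in $\mathcal K_G$ has $\operatorname{tr}(G^{-1-q}G')\ge\frac18\operatorname{tr}G^{-q}$.*

*(b) For every $\mathcal U$, some pair in $\mathcal K_G$ has $\operatorname{tr}(G^{-1}G')\ge m-r/\delta$.*

A *round* on a set $\mathcal B$ of batches cleans each $B\in\mathcal B$ and solves the semidefinite program

$$\max\ \operatorname{tr}(G^{-1-q}G')\quad\text{subject to}\quad(\Theta',G')\in\mathcal K,\ \ G'\preceq G,\ \ \|Z_B\|_{\Theta'}\le4\varepsilon\rho.\tag{9}$$

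A solution is *accepted* if $\|Z_{B'}\|_{\Theta'}\le20\varepsilon\rho$ for more than half of the $B'\in\mathcal B$. We choose an accepted solution of largest value, or $(0,0)$ if there is none. The new state is $(\Theta+\Theta',\,G+G',\,e^{1/64}\rho)$.

**Lemma 4.** *Suppose that the state is valid and that more than half of $\mathcal B$ is safe.*

*(a) The new state is valid, and the chosen solution has at least the value of every pair in $\mathcal K_G$. This also holds if $q=0$ is used in (9).*

*(b) If $\kappa$ is admissible, then the new potential is at most $e^{-1/32}\Phi$.*

**Restarting.** A state that was computed from the data can be unsafe for some columns. Rounding removes most of its dependence on $\omega$. Given an estimate $Z$ of a batch and a scale $\sigma>0$, consider the $N+1$ disjoint grids

$$3\sigma\big(s+(N+1)\mathbb Z\big),\qquad s=0,\dots,N.$$

Each entry of $Z$ is within distance $\sigma$ of at most one grid. So some grid has distance more than $\sigma$ from all entries. We round $Z$ down to such a grid and obtain $\bar Z$. With $\bar\sigma=6N^{3/2}\sigma$, we then find

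$$(\Theta,G)\in\mathcal K\quad\text{with}\quad\kappa^{-1}I\preceq G\preceq I,\quad\|\bar Z\|_\Theta\le\bar\sigma,$$

or take $(I,I)$ if there is no such pair. The *restart* returns $(\Theta,G,4\bar\sigma)$. Put $K=576N^3(2m)^{1/q}$, so that $\log K=O(\log N\log\kappa)$.

**Lemma 5.** *Let $\kappa$ be admissible and $\|Z-L_B^\star\|_F\le\sigma$. Then the restart returns a valid state with $\Phi\le K\sigma^2$. This state belongs to a list of at most $N+1$ states that is determined by $L_B^\star$ and $\sigma$.*

The randomness of the failures enters only through the next lemma.

**Lemma 6.** *(a) With probability at least $1-N^{-2}$, no view fails more than $\alpha|B|$ times in any batch $B$.*

*(b) A given column is unsafe for a fixed state with probability at most $me^{-\varepsilon^2/\delta}$.*

*(c) If $\delta=\varepsilon^2/(5\log N)$, then with probability at least $1-N^{-2}$, every state has fewer than $\ell$ unsafe columns.*

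**Random decompositions.** We now verify the standing assumptions for Gaussian data. We use the following bounds [Davidson and Szarek, 2001]. For a standard Gaussian $s\times r$ matrix $V$, each of

$$\|V\|\le\sqrt s+\sqrt r+\tau,\qquad\min_{\|x\|_2=1}\|Vx\|_2\ge\sqrt s-\sqrt r-\tau\tag{10}$$

fails with probability at most $e^{-\tau^2/2}$.

**Lemma 7.** *There is an absolute constant $\alpha\in(0,\varepsilon^2]$ with the following property. Let $L^\star=AV^\top$, where $V\in\mathbb R^{n\times r}$ is standard Gaussian and $A$ is arbitrary. If the batch sizes are at least $C(r+\log N)$ and differ by at most a factor two, then the partition is $\alpha$-regular with probability at least $1-1/N$.*

*Proof.* Choose $\alpha\le\varepsilon^2/36$ with $\alpha\log(e/\alpha)\le\varepsilon^2/144$. For a batch of size $s$, let $\tau=\varepsilon\sqrt s/6$, so that $\tau\ge\sqrt r$. By (10), the rows of $V$ in this batch form a matrix with singular values in $(1\pm\varepsilon/3)\sqrt s$. Each of its at most $(e/\alpha)^{\alpha s}$ submatrices with $\lfloor\alpha s\rfloor$ rows has norm at most $3\tau=\varepsilon\sqrt s/2$. These bounds fail with total probability at most $3e^{-\varepsilon^2s/144}\le N^{-2}$. When they hold for all batches, they imply (4), since every vector in the row space has the form $Vx$. ∎

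**Corollary 1.** *There is an absolute constant $p_0>0$ such that, for failure probabilities at most $p_0$, an efficient algorithm achieves (5) with probability at least $1-3/N$ in both of the following cases.*

*(a) The clean data points are independent samples of any centered Gaussian whose support is an $r$-dimensional subspace in general position, the error values are arbitrary, and*

$$m\ge C(r+\eta)\log N,\qquad n\ge Cm^2(r+\log N)\log N.$$

*(b) $L^\star=UV^\top/\sqrt{mn}$ with standard Gaussian $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$, the errors are causal, and*

$$m\ge C(r+\eta+\log N)\log(Nt),\qquad n\ge C(r+\log N)\log N.$$

*Proof.* Divide the columns evenly into the required number of batches, apply Lemma 7, and set $p_0=\alpha/8$. Part (a) follows from (2) and Theorem 1. For (b), let $U_i$ be the rows of $U$ in view $i$. By (10) with $\tau^2=6\log N$, with probability at least $1-1/N$,

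$$\operatorname{vcoh}(\mathcal U)\le\frac{\max_i\|U_i\|^2}{\sigma_{\min}(U)^2}\le\frac{12(\eta+r+6\log N)}m\le\frac\delta2.$$

So Theorem 2 applies with $\kappa=2$. ∎

Part (b) includes the random decomposition model of Nussbaum and Giesen [2021], after conditioning on its random signs.

## 3 EXAMPLES

We give three analytic examples in place of numerical experiments.

### 3.1 CONSTANT OFFSETS

Let all views have size $\eta$. We allow Problem (1) to use any penalty $\nu(S)=\sum_{i,j}\nu(s_{ij})$, where $\nu$ is a norm on $\mathbb R^\eta$. This includes the $\ell_{1,2}$-norm and the entrywise $\ell_1$-norm.

**Proposition 1.** *There is $u\in\mathbb R^\eta$ with the following property. Let a fraction $\hat p>0$ of the groups of $S^\star$ equal $u$, and let the others vanish. If $(L^\star,S^\star)$ solves Problem (1) for some $\gamma>0$, then $\|L^\star\|_*^2\le(d/\hat p)\|L^\star\|_F^2$.*

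*Proof.* Let $u$ maximize $\nu$ on the Euclidean unit sphere, and scale $\nu$ so that $\nu(u)=1$. Then $\nu(S^\star)=\hat pdn$. Since $S^\star$ has rank at most $d$, we have $\|S^\star\|_*\le d\sqrt{\hat pn}$. Comparison with the feasible point $(X,0)$ gives $\gamma\nu(S^\star)\le\|S^\star\|_*$, so $\gamma\le1/\sqrt{\hat pn}$. Comparison with $(0,X)$ gives $\|L^\star\|_*\le\gamma\nu(L^\star)\le\gamma\sqrt{dn}\,\|L^\star\|_F$. ∎

In Corollary 1(b), the non-zero singular values of $L^\star$ differ by at most a factor four with high probability, by (10). Then $\|L^\star\|_*^2\ge(r/4)\|L^\star\|_F^2$, so Problem (1) fails for $r>4d/\hat p$. For $m=n$, $t=N$, and $d\approx C\log m$ sensors, it is thus limited to rank $O(\log m)$. Our algorithm reaches rank of order $m/\log m$.

### 3.2 A COHERENT SUBSPACE

Let $\mathcal U$ be spanned by the sequences $(x,x^2,\dots,x^m)$ for $x=2,\dots,r+1$. The last coordinate carries at least three quarters of the squared norm of the first sequence. Hence $\operatorname{vcoh}(\mathcal U)\ge3/4$, and guarantees based on incoherence do not apply. By Descartes' rule of signs, a non-zero polynomial with at most $r$ terms has fewer than $r$ positive roots. So $\mathcal U$ is in general position, and Corollary 1(a) applies for $r+\eta$ up to order $m/\log N$.

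### 3.3 REPEATED MEASUREMENTS

**Proposition 2.** *Let the views be single variables that fail with probability $p\in(0,1)$. Let $k$ divide $m$ and satisfy $k\le\log N/(2\log(1/p))$. There are Gaussian data with $\operatorname{red}(\mathcal U)=k$ and causal errors such that every estimator recovers $L^\star$ with probability at most $e^{-\sqrt N/k}$, even if it knows $\mathcal U$ and $\omega$.*

*Proof.* Let each data point consist of $m/k$ independent standard Gaussian values, each repeated $k$ times. There are $k$ disjoint determining sets, and $\mathcal U$ contains a vector supported on $k$ views, so $\operatorname{red}(\mathcal U)=k$. Let failing sensors report zero. Each of the $N/k$ values independently loses all its copies with probability $p^k\ge N^{-1/2}$. Given $\omega$, such a value is a Gaussian that is independent of $X$. ∎

## 4 CONCLUSION

For well-spread data points and random sensor failures, robust PCA does not need an incoherent principal subspace. Logarithmic redundancy suffices and is necessary in general, and a suitable calibration can be learned from the corrupted data. Our results concern noiseless data, and the constant $p_0$ from our proofs is very small. It remains open whether every failure probability below $1/2$ can be tolerated, and whether Theorem 2 holds without causality.

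## References

Jonathan Bennett, Anthony Carbery, Michael Christ, and Terence Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geometric and Functional Analysis*, 17(5), 2008.

Emmanuel J. Candès, Xiaodong Li, Yi Ma, and John Wright. Robust principal component analysis? *Journal of the ACM*, 58(3), 2011.

Venkat Chandrasekaran, Sujay Sanghavi, Pablo A. Parrilo, and Alan S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 21(2), 2011.

Sitan Chen, Frederic Koehler, Ankur Moitra, and Morris Yau. Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. In *FOCS*, 2021.

Yudong Chen, Ali Jalali, Sujay Sanghavi, and Constantine Caramanis. Low-rank matrix recovery from errors and erasures. *IEEE Transactions on Information Theory*, 59(7), 2013.

Michael B. Cohen, Yin Tat Lee, Cameron Musco, Christopher Musco, Richard Peng, and Aaron Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

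Kenneth R. Davidson and Stanisław J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

Ankit Garg, Leonid Gurvits, Rafael Oliveira, and Avi Wigderson. Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling. *Geometric and Functional Analysis*, 28(1), 2018.

Paul W. Goldberg and Mark R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Moritz Hardt and Ankur Moitra. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013.

William M. Hoza and Adam R. Klivans. Preserving randomness for adaptive algorithms. In *RANDOM*, 2018.

Daniel Hsu, Sham M. Kakade, and Tong Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Transactions on Information Theory*, 57(11), 2011.

Gábor Ivanyos, Youming Qiao, and K. V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. *Computational Complexity*, 27(4), 2018.

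Weihao Kong, Mingda Qiao, and Rajat Sen. A combinatorial approach to robust PCA. arXiv:2311.16416, 2023.

Praneeth Netrapalli, U. N. Niranjan, Sujay Sanghavi, Animashree Anandkumar, and Prateek Jain. Non-convex robust PCA. In *NeurIPS*, 2014.

Frank Nussbaum and Joachim Giesen. Robust principal component analysis for generalized multi-view models. In *UAI*, PMLR 161:686–695, 2021.

Michael Saks and Shiyu Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 58(2), 1999.

Joel A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4), 2012.

Vladimir N. Vapnik and Alexey Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 1971.

Hugh E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

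Huan Xu, Constantine Caramanis, and Sujay Sanghavi. Robust PCA via outlier pursuit. In *NeurIPS*, 2010.

## SUPPLEMENTARY MATERIAL

Below, $U\in\mathbb R^{m\times r}$ is a basis matrix of $\mathcal U$ with row blocks $U_1,\dots,U_d$.

### A PROOF OF LEMMA 1

**(a)** Redundancy is invariant under calibration, so assume $G=I$. For $\mathcal V\subseteq\mathcal U$, the matrix $\pi_iP_{\mathcal V}\pi_i$ has rank $\dim(\pi_i\mathcal V)$ and norm at most $\operatorname{vcoh}(\mathcal U)$. The traces of these matrices sum to $\dim\mathcal V$, which gives the claim.

**(b)** We use the following result of Ivanyos et al. [2018]. Let $\mathcal M$ be a linear space of real $m\times m$ matrices. Suppose that, for every subspace $\mathcal F$, the span $\mathcal M\mathcal F$ of its images has dimension at least $\dim\mathcal F$. Then $\mathbb R^{s\times s}\otimes\mathcal M$ contains an invertible matrix for some $s\le m+1$.

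Taking $\mathcal V=\mathcal U$ in the definition of redundancy shows $kr\le m$. Let $\mathcal M$ consist of the matrices whose first $kr$ columns have the block form $(c_{il}U_i)_{i\le d,\,l\le k}$ with scalars $c_{il}$, and whose other columns are arbitrary.

Consider $\mathcal F\subseteq(\mathbb R^r)^k\times\mathbb R^{m-kr}$. If some vector of $\mathcal F$ has a non-zero last component, then $\mathcal M\mathcal F=\mathbb R^m$. Otherwise, let $\mathcal F_0\subseteq\mathbb R^r$ be spanned by the first $k$ components of all vectors in $\mathcal F$. Then

$$\dim\mathcal M\mathcal F=\sum_i\dim(U_i\mathcal F_0)\ge k\dim\mathcal F_0\ge\dim\mathcal F.$$

Hence there are $C_i\in\mathbb R^{s\times ks}$ such that the matrix $M$ with row blocks $C_i\otimes U_i$ has full column rank. As a function of the $C_i$, $\det(M^\top M)$ is a non-zero polynomial of degree $2ksr$. We may therefore take their entries from $\{0,\dots,2ksr\}$, which gives $\|C_i\|\le c:=(2m)^4$.

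Let $G\preceq I$ be a calibration with blocks $G_i$, and let $\hat G=\bigoplus_iI_s\otimes G_i$. Since $\hat G\preceq I$, the Cauchy–Binet formula in an eigenbasis of $\hat G$ gives

$$\det(M^\top\hat GM)\ge(\det G)^s\det(M^\top M).$$

On the other hand,

$$M^\top\hat GM=\sum_iC_i^\top C_i\otimes U_i^\top G_iU_i\preceq c^2I_{ks}\otimes U^\top GU.$$

With $\lambda=2r\log c-\frac1{ks}\log\det(M^\top M)$, these two bounds yield

$$f(G):=\tfrac2k\log\det G-\log\det(U^\top GU)\le\tfrac1k\log\det G+\lambda.$$

Thus $f\to-\infty$ as $\det G\to0$, and $f$ attains its maximum over calibrations $G\preceq I$. At a maximizer, the derivative in direction $-H$ is non-positive for every block-diagonal $H\succeq0$. This says

$$\operatorname{bd}\big(U(U^\top GU)^{-1}U^\top\big)\preceq\tfrac2kG^{-1},$$

which is $\operatorname{vcoh}(G^{1/2}\mathcal U)\le2/k$. Finally, $f(G)\ge f(I)$ gives

$$\log\|G^{-1}\|\le-\log\det G\le k\big(\lambda+\log\det(U^\top U)\big).$$

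For an integer basis we have $\det(M^\top M)\ge1$ and $\det(U^\top U)\le(m4^b)^r$. Together with $kr\le m$, this proves the last claim. ∎

### B PROOF OF LEMMA 2

Put $L=G^{1/2}L_B^\star$ and $S=G^{1/2}S_B^\star$. Consider one step, and let $\Delta=\|W-L\|_F$ and

$$D=PW-L=P(W-L)-(I-P)L.$$

For $a\in\mathcal A$, define the seminorm $|A|_a=(\sum_{i,j}a_{ij}\|A_{ij}\|_2^2)^{1/2}$, where $A_{ij}$ are the groups of $A$.

The second constraint in $\mathcal A$, applied to each column, gives $|P(W-L)|_a\le\varepsilon\Delta$. By the first constraint, each row of $a$ is a convex combination of indicators of sets of size at most $\alpha|B|$. Each row of $(I-P)L$ is the restriction to $B$ of a vector in the row space of $L^\star$. So (4) and $(I-P)^2\preceq I-P$ give

$$|(I-P)L|_a\le\varepsilon\|(I-P)L\|_F\le\varepsilon\|L_B^\star\|_\Theta\le\varepsilon\rho.$$

Therefore $|D|_a\le\beta:=\varepsilon(\Delta+\rho)$ for all $a\in\mathcal A$.

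Since $B$ is safe and $\|P\pi P\|\le\|P^{1/2}\pi P^{1/2}\|=\|\pi P\pi\|$, the true pattern $\omega_B$ lies in $\mathcal A$. We compare it with the maximizer $a$. As $F=S-D$, and $S$ vanishes where $\omega_{ij}=0$,

$$\sum_{\omega_{ij}=1}(1-a_{ij})\|f_{ij}\|_2^2\le\sum_{\omega_{ij}=0}a_{ij}\|D_{ij}\|_2^2\le\beta^2.$$

The new error $S-a\circ F$ has groups $a_{ij}D_{ij}$ where $\omega_{ij}=0$, and $(1-a_{ij})f_{ij}+D_{ij}$ where $\omega_{ij}=1$. Each of these three parts has Frobenius norm at most $\beta$. So the new error is at most $3\beta=(\Delta+\rho)/100$.

Initially $\Delta\le\|G\|^{1/2}R$. After the prescribed number of steps,

$$\Delta\le\rho/400+\rho/99\le\rho/75=4\varepsilon\rho.$$

The second claim follows from $\|G^{-1}\|\le(\operatorname{tr}G^{-q})^{1/q}$. ∎

### C PROOF OF LEMMA 3

**(a)** In Steps 1 to 3 we assume that (3) holds with $G^\star=I$.

*Step 1: a fixed point.* For a calibration $\Xi$, let

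$$\Gamma(\Xi)=\operatorname{bd}\big(U(U^\top\Xi^{-1}U)^{-1}U^\top\big).$$

This map is continuous, positively homogeneous, and monotone in the semidefinite order. Moreover, $\Gamma(I)\preceq\frac\delta2I$. Put $\Psi=G^{-1}$. The iteration $\Xi\leftarrow\Psi+\Gamma(\Xi)/\delta$, started at $\Psi$, is increasing, and by induction it stays below $2\|\Psi\|I$. Its limit satisfies

$$\Xi=\Psi+\Gamma(\Xi)/\delta.\tag{11}$$

Set $G'=\Xi^{-1}\preceq G$. The projector $\Pi$ onto $\Xi^{-1/2}\mathcal U$ satisfies $\operatorname{bd}(\Pi)=\Xi^{-1/2}\Gamma(\Xi)\Xi^{-1/2}\preceq\delta I$. By (7), $G'$ belongs to a pair in $\mathcal K_G$.

*Step 2: the most strongly down-weighted directions have small leverage.* For $s>0$, let $Q_s$ be the spectral projector of $\Xi$ for the interval $(s,\infty)$. It is block-diagonal. We have

$$\operatorname{tr}(Q_s\Pi)=\operatorname{tr}\big(A_1(A_1+A_2)^{-1}\big)=r-\operatorname{tr}\big(A_2(A_1+A_2)^{-1}\big),$$

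where

$$A_1=sU^\top Q_s\Xi^{-1}U\preceq U^\top Q_sU,\qquad A_2=sU^\top(I-Q_s)\Xi^{-1}U\succeq U^\top(I-Q_s)U.$$

The two expressions show that the trace is decreasing in $A_2$ and increasing in $A_1$. Replacing first $A_1$ and then $A_2$ by their bounds gives

$$\operatorname{tr}(Q_s\Pi)\le\operatorname{tr}(Q_sP_{\mathcal U})\le\tfrac\delta2\operatorname{tr}Q_s.$$

Since $\Xi^q=\int_0^\infty Q_s\,qs^{q-1}\,ds$, we obtain

$$\operatorname{tr}\big(\Xi^{q-1}\Gamma(\Xi)\big)=\operatorname{tr}(\Xi^q\Pi)\le\tfrac\delta2\operatorname{tr}\Xi^q.$$

With (11), this gives $\operatorname{tr}(\Xi^{q-1}\Psi)\ge\frac12\operatorname{tr}\Xi^q$.

*Step 3: Hölder's inequality.* Let $(\xi_a,u_a)$ and $(\psi_b,v_b)$ be orthonormal eigensystems of $\Xi$ and $\Psi$. Apply Hölder's inequality with the weights $\langle u_a,v_b\rangle^2$ to the factorization

$$\xi_a^{q-1}\psi_b=(\psi_b^{1+q}/\xi_a)^{1/(1+q)}\,(\xi_a^q)^{q/(1+q)}.$$

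It gives

$$\tfrac12\operatorname{tr}\Xi^q\le\big(\operatorname{tr}(\Psi^{1+q}\Xi^{-1})\big)^{1/(1+q)}(\operatorname{tr}\Xi^q)^{q/(1+q)}.$$

As $q\le1$ and $\Xi\succeq\Psi$, we conclude that

$$\operatorname{tr}(G^{-1-q}G')\ge\tfrac14\operatorname{tr}\Xi^q\ge\tfrac14\operatorname{tr}G^{-q}.\tag{12}$$

*Step 4: general $G^\star$.* Let $E=(G^\star)^{1/2}$. Apply Steps 1 to 3 to the subspace $E\mathcal U$ and the calibration $\tilde G=E^{-1}GE^{-1}$, obtaining $(\tilde\Theta',\tilde G')$. The cone $\mathcal K$ is invariant under block-diagonal congruence, so

$$(\Theta',G')=(E\tilde\Theta'E,\,E\tilde G'E)\in\mathcal K_G.$$

Put $M=G^{-1/2}E$, $A=MM^\top$, and $H=G^{-1/2}G'G^{-1/2}=M\tilde G'M^\top$. Since $M^\top M=\tilde G^{-1}$, inequality (12) becomes

$$\operatorname{tr}(A^qH)=\operatorname{tr}(\tilde G^{-1-q}\tilde G')\ge\tfrac14\operatorname{tr}\tilde G^{-q}=\tfrac14\operatorname{tr}A^q.$$

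By (3), $\kappa^{-1}G^{-1}\preceq A\preceq G^{-1}$. The function $x^q$ is operator monotone and $\kappa^q=2$, so $\frac12G^{-q}\preceq A^q\preceq G^{-q}$. Therefore

$$\operatorname{tr}(G^{-1-q}G')=\operatorname{tr}(G^{-q}H)\ge\operatorname{tr}(A^qH)\ge\tfrac18\operatorname{tr}G^{-q}.$$

**(b)** This is a block version of the reweighting of Cohen et al. [2015]. For $\lambda>0$, the map

$$\Gamma_\lambda(\Xi)=\operatorname{bd}\big(U(U^\top\Xi^{-1}U+\lambda I)^{-1}U^\top\big)$$

is continuous, monotone, and bounded. As in Step 1, there is a solution of $\Xi=G^{-1}+\Gamma_\lambda(\Xi)/\delta$. Put

$$G'=\Xi^{-1},\qquad A=U^\top G'U,\qquad\Theta'=G'-G'U(A+\lambda I)^{-1}U^\top G'.$$

Then $0\preceq\Theta'\preceq G'\preceq G$ and $\operatorname{bd}(\Theta')=G'-G'\Gamma_\lambda(\Xi)G'\succeq(1-\delta)G'$. Moreover,

$$U^\top\Theta'U=\lambda A(A+\lambda I)^{-1}\preceq\lambda I,\qquad\operatorname{tr}(G^{-1}G')=m-\tfrac1\delta\operatorname{tr}\big(A(A+\lambda I)^{-1}\big)\ge m-\tfrac r\delta.$$

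These pairs lie in a compact set, and any limit point as $\lambda\to0$ has the required properties. ∎

### D PROOF OF LEMMA 4

**(a)** Let $0\preceq\Theta'\preceq G$. For safe $B$, Lemma 2 shows that $\|Z_B\|_{\Theta'}$ and $\|L_B^\star\|_{\Theta'}$ differ by at most $4\varepsilon\rho$. Applying (4) to the rows of $(\Theta')^{1/2}L^\star$ gives $\|L^\star_{B'}\|_{\Theta'}\le2\|L^\star_B\|_{\Theta'}$ for all batches $B,B'$.

Fix a safe $B\in\mathcal B$. Every pair in $\mathcal K_G$ is feasible for its program (9). The solution of this program has $\|L^\star_B\|_{\Theta'}\le8\varepsilon\rho$. Hence $\|Z_{B'}\|_{\Theta'}\le20\varepsilon\rho$ for all safe $B'$, and the solution is accepted. This proves the claim about the value.

Every accepted solution passes its test on at least one safe batch. On that batch the norm $\|L^\star_B\|_{\Theta'}$ is at most $24\varepsilon\rho$, so it is at most $48\varepsilon\rho$ on all batches. Since $1+(48\varepsilon)^2\le e^{1/32}$, the new state is valid.

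**(b)** The inequality $(1+x)^{-1}\le1-x/2$ on $[0,1]$, applied to $G^{-1/2}G'G^{-1/2}$, gives

$$(G+G')^{-1}\preceq G^{-1}-\tfrac12G^{-1}G'G^{-1}.$$

The function $\Psi\mapsto\operatorname{tr}\Psi^q$ is concave with gradient $q\Psi^{q-1}$. By part (a) and Lemma 3(a),

$$\operatorname{tr}(G+G')^{-q}\le\operatorname{tr}G^{-q}-\tfrac q2\operatorname{tr}(G^{-1-q}G')\le(1-q/16)\operatorname{tr}G^{-q}.$$

So $\Phi$ is multiplied by at most $e^{1/32}e^{-1/16}=e^{-1/32}$. ∎

### E PROOF OF LEMMA 5

No point of the chosen grid lies between an entry of $Z$ and the corresponding entry of $L_B^\star$, endpoints included. Thus $\bar Z$ is the rounding of $L_B^\star$ itself to one of the $N+1$ grids. This gives the list. It also gives

$$\|\bar Z-L_B^\star\|_F\le3(N+1)\sigma\sqrt N\le\bar\sigma.$$

Consequently, the pair that (7) provides for $G^\star$ is feasible. Every feasible pair has $\Theta\preceq I$, so $\|L_B^\star\|_\Theta\le2\bar\sigma$. By (4), the returned state is valid. Finally,

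$$\Phi\le16\bar\sigma^2(m\kappa^q)^{1/q}=K\sigma^2.\qquad∎$$

### F PROOF OF LEMMA 6

The matrix Chernoff bound [Tropp, 2012, Theorem 1.1] implies the following. If $Y_i$ are independent $m\times m$ matrices with $0\preceq Y_i\preceq\delta I$, and $s\ge8\|\sum_i\mathbb EY_i\|$, then

$$\mathbb P\Big(\big\|\textstyle\sum_iY_i\big\|\ge s\Big)\le me^{-s/\delta}.$$

**(a)** The scalar case bounds the probability for one view and one batch by $e^{-\alpha|B|}\le N^{-3}$. There are at most $N$ such pairs.

**(b)** Take $Y_i=\omega_{ij}P^{1/2}\pi_iP^{1/2}$ and $s=\varepsilon^2$. Then $\|Y_i\|\le\|\pi_iP\pi_i\|\le\delta$, $\|\sum_i\mathbb EY_i\|\le\alpha/8\le s/8$, and $\|\sum_iY_i\|=\|\pi P\pi\|$.

**(c)** We use symmetrization [Vapnik and Chervonenkis, 1971]. Let $\omega'$ be an independent copy of $\omega$. By (b), a state that depends only on $\omega$ has no unsafe column in $\omega'$ with probability at least $1/2$. So the probability that the claim fails is at most twice the probability that some state has at least $\ell$ unsafe columns in $\omega$ and none in $\omega'$.

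Fix the $2n$ columns of $\omega$ and $\omega'$. By the second form of (8), the safety of a column is determined by the signs of the $m$ non-leading coefficients of a characteristic polynomial. These coefficients are polynomials of degree at most $m$ in the $2m^2$ entries of $(\Theta,G)$.

A family of $s\ge v$ real polynomials of degree at most $D$ in $v$ variables has at most $(8eDs/v)^v$ sign vectors in $\{-,0,+\}^s$ [Warren, 1968, Goldberg and Jerrum, 1995]. We may assume $n\ge\ell$, since the claim is trivial otherwise. Then $s=2nm\ge v=2m^2$, so at most $(8en)^{2m^2}$ subsets of the $2n$ columns occur as sets of unsafe columns.

Now swap column $j$ of $\omega$ and $\omega'$ with probability $1/2$, independently for each $j$. This preserves their joint law. A given set of at least $\ell$ columns ends up entirely in $\omega$ with probability at most $2^{-\ell}$. The failure probability is therefore at most $2(8en)^{2m^2}2^{-\ell}\le N^{-2}$. ∎

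### G PROOFS OF THE THEOREMS

**Proof of Theorem 1.** Lemma 1(b) with $k=\lceil4/\delta\rceil$ provides an admissible $\kappa$. Set $\sigma=2^{-t}R/\sqrt{KN}$. The algorithm has three stages.

1. Starting from $(I,I,R)$, perform $\lceil32\log(KR^2/\sigma^2)\rceil$ rounds, each on the set of all batches.
2. For each batch $B$, clean $B$ with the resulting state and restart from $Z_B$ at scale $\sigma$. Clean all batches with the restarted state, and call the resulting $m\times n$ matrix $\hat L^{(B)}$.
3. Return the entrywise median of the matrices $\hat L^{(B)}$.

The lists of Lemma 5 for all batches contain at most $n(N+1)\le2N^2$ states, and they do not depend on $\omega$. By Lemma 6(b), all columns are safe for all these states, except with probability $2N^2\cdot N\cdot N^{-5}=2N^{-2}$. Assume this event and the events of Lemma 6(a) and (c). Together they have probability at least $1-4N^{-2}\ge1-1/N$, since the batch sizes force $N$ to be large. None of them involves the error values.

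On these events, more than half of the batches are safe for every state. The initial potential is at most $KR^2$. By Lemma 4, Stage 1 ends in a valid state with $\Phi\le\sigma^2$.

Let $B$ be safe for this state. Lemma 2 gives $\|Z_B-L_B^\star\|_F\le\sigma$. By Lemma 5, the restarted state is valid, has $\Phi\le K\sigma^2$, and belongs to one of the lists. So all batches are safe for it. By Lemma 2, every entry of $\hat L^{(B)}-L^\star$ has absolute value at most $\sqrt K\sigma=2^{-t}R/\sqrt N$. This holds for a majority of the batches $B$, hence for the median. This proves (5).

There are $O(t+\log K)$ rounds. Each at most doubles $\|G\|$, so each cleaning takes $O(t+\log K)$ steps. The algorithm is thus efficient.

If $L^\star$ is an integer matrix, then $r$ of its columns form an integer basis, and we may use $\log\kappa=Cm(b+\log2m)$. With $R=2^b\sqrt N$ and $t=b+\lceil\log_2N\rceil+2$, rounding $\hat L$ to the nearest integers gives $L^\star$. ∎

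**Proof of Theorem 2.** Put

$$T=\lceil32\log(4K)\rceil,\qquad T'=t+\lceil\log_2\sqrt{KN}\,\rceil,\qquad\sigma_h=2^{-h}R.$$

By assumption there are at least $T+1$ batches. Let $B_1,\dots,B_{T+1}$ be the first ones, in the order of their columns. Note that $T'\le t+T\le t+N$.

The algorithm starts from $(I,I,R)$ and runs epochs $h=0,\dots,T'-1$. Epoch $h$ performs one round on each of $\{B_1\},\dots,\{B_T\}$ in this order, cleans $B_{T+1}$, and restarts at scale $\sigma_{h+1}$. After the last epoch, the algorithm cleans all batches and returns the result. It is efficient by the same count as before.

Let $\mathcal S_0$ consist of the initial state. For $1\le h\le T'$, let $\mathcal S_h$ be the list of Lemma 5 for $B_{T+1}$ and $\sigma_h$. These lists do not depend on $\omega$. For each listed state we require two events:

- All columns are safe for it.
- If an epoch is started from it, then for each $k\le T+1$ the columns of $B_k$ are safe for the state that is used to clean $B_k$.

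By causality, the state used for $B_k$ depends only on the failures in $B_1,\dots,B_{k-1}$. It is therefore independent of the failures in $B_k$. So Lemma 6(b) bounds the failure probability of each event by $N(Nt)^{-5}$. Including the event of Lemma 6(a), the total failure probability is at most

$$N^{-2}+2(t+N+1)(N+1)\,N(Nt)^{-5}\le1/N.$$

Assume that all events hold. We show by induction that after $h$ epochs the state is valid, lies in $\mathcal S_h$, and has $\Phi\le K\sigma_h^2$. This is clear for $h=0$. In epoch $h$, all batches are safe when they are used. By Lemma 4, the $T$ rounds reduce the potential to at most $\sigma_h^2/4=\sigma_{h+1}^2$. Lemmas 2 and 5 then complete the induction step.

All batches are safe for the final state. There are at most $N$ of them, so Lemma 2 gives

$$\|\hat L-L^\star\|_F^2\le NK\sigma_{T'}^2\le4^{-t}R^2.\qquad∎$$

**Proof of Theorem 3.** Let $\delta=\varepsilon^2/(5\log N)$ and assume the events of Lemma 6(a) and (c). Starting from $(I,I,R)$, perform $T=5t$ rounds on all batches, with $q=0$ in (9).

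By Lemmas 3(b) and 4(a), the states remain valid, and in every round $H=G^{-1/2}G'G^{-1/2}$ satisfies $0\preceq H\preceq I$ and $\operatorname{tr}H\ge m-r/\delta$. Since $\log_2(1+x)\ge x$ on $[0,1]$, the final calibration satisfies

$$G\preceq2^TI,\qquad\log_2\det G\ge T(m-r/\delta).$$

Hence at most $2r/\delta=O(r\log N)$ of its eigenvalues are below $2^{T/2}$. Let $Q$ be the spectral projector for the remaining eigenvalues. It is block-diagonal.

Obtain $\hat L$ by cleaning all batches with the final state. Fewer than $\ell$ batches are unsafe. For each of the others, Lemma 2 gives

$$\|Q(\hat L-L^\star)_B\|_F\le2^{-T/4}\cdot4\varepsilon\,e^{T/64}R\le2^{-T/5}R=2^{-t}R.\qquad∎$$
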